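# The Mann Iteration Process with Means in Arbitrary Banach Spaces and the Growth of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration with means of Atsushiba and Takahashi for groups of nonexpansive mappings, and ask when its iterates are approximate common fixed points in every Banach space. If some asymptotically left invariant sequence of means on a finitely generated group has this property, then the group has polynomial growth of degree at most four. The Heisenberg group attains this bound. For $d$ commuting surjective isometries, averaged over nonnegative powers, such means exist if and only if $d\le3$. We also determine all constant finite means with this property whose support generates the group as a semigroup; in that result the unit of the group need not act as the identity. The positive results assume a bounded domain and coefficients eventually bounded away from 0 and 1.

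*2020 Mathematics Subject Classification.* Primary 47H09, 47H20; Secondary 20F69, 60B15.

*Key words and phrases.* Mann iteration, nonexpansive mapping, asymptotic regularity, invariant mean, polynomial growth, random walk.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive, that is, Lipschitzian with constant 1. The process of Mann [17] is

$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n, \tag{1}$$

where $0\le\alpha_n\le1$. Weak convergence theorems for (1), such as that of Reich [20], use geometric conditions on $E$. Asymptotic regularity needs none. By a theorem of Ishikawa [15], $\|x_n-Tx_n\|\to0$ whenever $C$ is bounded and

$$0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1. \tag{2}$$

For a nonexpansive semigroup $\mathcal S=\{T(s):s\in S\}$, Atsushiba and Takahashi [3] replaced $T$ by ergodic means:

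$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n. \tag{3}$$

Their theorems on the convergence of $\{x_n\}$ rest on [3, Lemma 3.3]. It says that in a Hilbert space, if $\mathcal S$ has a common fixed point, $\{\mu_n\}$ is asymptotically left invariant and $\sup\alpha_n<1$, then

$$\lim_{n\to\infty}\|x_n-T(s)x_n\|=0\quad\text{for every }s\in S. \tag{4}$$

The process (3) was later studied in uniformly convex spaces [2], [4] and, for commutative semigroups, on compact convex subsets of arbitrary Banach spaces [18], [21]. For affine mappings of a bounded set, (4) is immediate in every Banach space; compare [6].

In this paper we ask whether Ishikawa's theorem and the lemma of Atsushiba and Takahashi have a common extension, with no uniform convexity, compactness or affinity. For groups, the answer is governed by growth.

1. Suppose that a finitely generated group does not have polynomial growth of degree at most four. Then one isometric action on a weakly compact convex subset of $L^1$, with common fixed points, violates (4) for every asymptotically left invariant sequence of means (Theorem 3.3).
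2. On the Heisenberg group, which has degree four, there are asymptotically left invariant means for which (2) implies (4) on every bounded $C$ in every Banach space (Theorem 5.5).
3. For $d$ commuting surjective isometries, with means on the semigroup of nonnegative powers, such means exist exactly when $d\le3$ (Corollary 5.3).
4. Let $\mu_n=\mu$ be a finite mean whose support generates a group $G$ as a semigroup. Then (2) implies (4) for all nonexpansive representations on bounded sets exactly when $G$ is virtually $\mathbb Z^d$ with $d\le2$, or $G$ is virtually $\mathbb Z^3$ and $\mu$ is not centered (Theorem 4.3).

Several earlier ideas are used. Random walks entered the study of (1) in [5] and [9]. Bravo and Cominetti [8] turned the optimal recursive bounds for (1) into a metric and realized it in a cube of $\ell^\infty$, and Lemma 4.1 follows that pattern. Passing to the inverse of a monotone function is a known nonaffine isometry in $L^1$, recalled in [23, Section 1]; our example is a version of it with infinitely many variables. Test functions for walks with a choice of steps appear in [19]. The number four arises as the critical dimension for intersections of random paths [12].

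## 2. Preliminaries

Throughout, $G$ is a countable group with unit $e$, and $\mathbb N=\{0,1,\dots\}$. A *representation* of $G$ on $C$ is a family $\mathcal S=\{T(g):g\in G\}$ of nonexpansive self-mappings of $C$ with $T(gh)=T(g)T(h)$. Its set of common fixed points is $F(\mathcal S)$. As in [3], we do not require $T(e)=I$. When $T(e)=I$, all $T(g)$ are surjective isometries and we speak of an *isometric action*. We often write $gx$ for $T(g)x$. We have

$$\|gx-z\|\le\|x-g^{-1}z\|\qquad(x\in C,\ z\in T(e)C), \tag{5}$$

with equality if also $x\in T(e)C$.

A *mean* is a positive functional of norm one on $\ell^\infty(G)$. A *finite mean* is a finitely supported probability measure $\mu$, and then $T_\mu x=\sum_h\mu(h)T(h)x$. If $C$ is weakly compact, $T_\mu x$ is defined for every mean by $\langle T_\mu x,x^*\rangle=\mu_h\langle T(h)x,x^*\rangle$.

A sequence of means is *asymptotically left invariant* if $\|\mu_n-l_s^*\mu_n\|\to0$ for each $s$, where $(l_sf)(h)=f(sh)$. For probability measures this reads $\|\mu_n-\delta_s*\mu_n\|_1\to0$. Such a sequence exists exactly when $G$ is amenable, and then there is one consisting of finite means [10].

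We call a sequence $\{\mu_n\}$ of finite means **universal** if (2) and (3) imply (4) for every representation of $G$ on a bounded closed convex subset of a Banach space. This includes unbounded $C$ with $F(\mathcal S)\ne\emptyset$, since we may intersect $C$ with a ball about a common fixed point. A finite mean is universal if the constant sequence is. It is *centered* if $\sum_h\mu(h)\chi(h)=0$ for every homomorphism $\chi:G\to\mathbb R$.

In a finitely generated group, $|g|$ denotes word length and $\langle g\rangle=1+|g|$. The letters $B,c$ denote positive constants which may change from line to line. We use five known results.

**(A)** [9]. If $C$ is bounded, the iterates (1) satisfy
$$\|x_{n+1}-Tx_{n+1}\|\le\operatorname{diam}C\,\Big(\pi\sum_{i=1}^n\alpha_i(1-\alpha_i)\Big)^{-1/2}.$$

**(B)** [7], [11], [13]. In a finitely generated group, either the balls of radius $r$ have at least $cr^5$ elements, or their size is comparable to $r^D$ for an integer $D\le4$. If $D\le3$, the group is virtually $\mathbb Z^D$, that is, it contains $\mathbb Z^D$ with finite index.

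**(C)** (Nash's inequality; see [22].) If a finite set $U$ generates a group $H$ whose balls of radius $r$ have at least $cr^D$ elements, $D>0$, then
$$\|f\|_2^{2+4/D}\le B\|f\|_1^{4/D}\sum_{s\in U}\|f-f*\delta_s\|_2^2\qquad(f\in\ell^1(H)).$$
By Hölder's inequality over the cosets, the same holds on every group containing $H$.

**(D)** [1, Section 1]. Let $G$ have polynomial growth of degree $D$. Let $\mu$ be a centered finite mean whose support contains $e$ and a symmetric generating set $U$. Then, for $n\ge1$ and $u\in U$,
$$\mu^{*n}(g)+\sqrt n\,|\mu^{*n}(gu)-\mu^{*n}(g)|\le Bn^{-D/2}\exp(-|g|^2/Bn),$$
and $\mu^{*n}(g)\ge cn^{-D/2}$ when $n\ge B\langle g\rangle^2$.

**(E)** [14], [16]. For a metric space $(X,d)$, the functions $f:X\to\mathbb R$ satisfying $f(p)=\sup_q(d(p,q)-f(q))$ for all $p$ form an injective metric space $Y$ under the supremum distance. Thus nonexpansive mappings into $Y$ extend nonexpansively to any larger metric space. Moreover, $d(p,\cdot)\in Y$, and $\|f-d(p,\cdot)\|_\infty=f(p)$ for $f\in Y$. If $X$ is bounded, the surjective isometries of $Y$ have a common fixed point.

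## 3. Nonconvergence theorems in $L^1$

Let $G$ be infinite, and give $[0,1]^G$ the product Lebesgue measure. Write its points as $\omega=(\omega_e,\omega')$, and let $\Pi_k$ denote integration in the coordinate $k$.

Let $C\subset L^1([0,1]^{G\setminus\{e\}})$ consist of the classes of Borel functions with values in $[0,1]$ which are nonincreasing for the coordinatewise order. This set is convex. It is closed, since an upper limit of nonincreasing functions is nonincreasing. Being order bounded, it is weakly compact.

For $x\in C$, let $\hat x$ be the indicator of $\{\omega:\omega_e<x(\omega')\}$. Then $x\mapsto\hat x$ is an $L^1$-isometry of $C$ onto the set of nonincreasing $\{0,1\}$-valued functions on $[0,1]^G$, and its inverse is $\Pi_e$. The latter set is invariant under the shifts $(\sigma_gw)(\omega)=w((\omega_{gk})_{k\in G})$. Hence

$$T(g)x=\Pi_e\sigma_g\hat x \tag{6}$$

defines an isometric action on $C$. It preserves integrals and fixes the constants 0 and 1.

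If $w\in L^2$ has integral zero, then $\sigma_hw\to0$ weakly as $h$ leaves finite sets. Therefore, for every mean $\mu$ and every $x\in C$ with integral $\frac12$,

$$T_\mu x-\tfrac12=\sum_h\mu(h)\,\Pi_e\sigma_h(\hat x-\tfrac12), \tag{7}$$

where $\mu(h)=\mu(1_{\{h\}})$.

**Lemma 3.1.** *Let $\{x_n\}$ be given by (3) and (6), with $x_1=\frac12$. Let $\nu_n$ be probability measures with $\mu_n(h)\le\nu_n(h)$ for all $h$. Put*
$$\pi_{N,n}=(1-\alpha_n)\alpha_{n+1}\cdots\alpha_{N-1},\qquad \Gamma_N=\delta_e+\sum_{n=1}^{N-1}\pi_{N,n}\,\nu_n*\Gamma_n.$$
*Then, for all $N$ and all $s\in G$,*
$$\Big|\,\|x_N-T(s)x_N\|_1-\tfrac12\Big|\le2\sum_g\Gamma_N(g)\Gamma_N(s^{-1}g).$$

*Proof.* Put $v_n=\hat x_n-\frac12$ and
$$y_N=\sum_{n<N}\pi_{N,n}\sum_h\mu_n(h)\sigma_hv_n.$$
By (3) and (7), $\Pi_ev_N=x_N-\frac12=\Pi_ey_N$. Also $|v_N-y_N|\le1$.

For a bounded function $w$, let $I_k(w)=\mathbb E|w(\omega)-w(\omega^k)|$, where $\omega^k$ is $\omega$ with its coordinate $k$ chosen again independently. This is a seminorm. It satisfies $\|w-\Pi_kw\|_1\le I_k(w)$ and $I_k(\sigma_hw)=I_{h^{-1}k}(w)$. For $k\ne e$,
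$$I_k(v_N)=I_k(x_N)\le I_k(y_N)\le\sum_{n<N}\pi_{N,n}\sum_h\nu_n(h)I_{h^{-1}k}(v_n).$$
Since $I_e(v_N)\le1$, induction on $N$ gives

$$I_k(v_N)\le\Gamma_N(k)\quad\text{for all }k. \tag{8}$$

Next, $\Pi_e(v_N-y_N)=0$ implies
$$|\langle v_N-y_N,w\rangle|=|\langle v_N-y_N,w-\Pi_ew\rangle|\le I_e(w).$$
Using $\langle\sigma_hv_n,w\rangle=\langle v_n,\sigma_{h^{-1}}w\rangle$, a second induction gives
$$|\langle v_N,w\rangle|\le\sum_g\Gamma_N(g)I_g(w).$$
Take $w=\sigma_sv_N$ and apply (8). The assertion follows because
$$\|x_N-T(s)x_N\|_1=\|v_N-\sigma_sv_N\|_2^2=\tfrac12-2\langle v_N,\sigma_sv_N\rangle.\qquad\square$$

Fix a finite set $U\subset G$ and $\kappa>0$. We call a probability measure $\nu$ *overlapping* if $\sum_h\min\{\nu(h),\nu(sh)\}\ge\kappa$ for all $s\in U$. Equivalently, $\|\nu-\delta_s*\nu\|_1\le2-2\kappa$ for these $s$.

**Lemma 3.2.** *Let $U$ and $D$ be as in (C). If at least $k$ of the probability measures $\nu_1,\dots,\nu_j$ are overlapping, then $\rho=\nu_1*\dots*\nu_j$ satisfies*
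$$\|\rho\|_2^2\le\|\rho\|_\infty\le B(1+k)^{-D/2},$$
*where $B$ does not depend on the measures.*

*Proof.* Let $f$ be a probability measure, $\nu$ overlapping and $s\in U$. With $\tau(h)=\min\{\nu(h),\nu(sh)\}$, we have $\nu\ge\frac12(\delta_e+\delta_s)*\tau$. So $f*\nu$ is a convex combination of right translates of $f$ and of $\frac12(f+f*\delta_s)$, the latter having total weight at least $\kappa$. Hence
$$\|f*\nu\|_2^2\le\|f\|_2^2-\tfrac\kappa4\|f-f*\delta_s\|_2^2.$$
Averaging over $s$ and using (C), we obtain $\|f*\nu\|_2^2\le\|f\|_2^2-c\|f\|_2^{2+4/D}$.

Thus each overlapping factor increases $\|f\|_2^{-4/D}$ by at least a fixed amount, and no factor decreases it. This gives $\|\rho\|_2^2\le B(1+k)^{-D/2}$. Finally, write $\rho=\rho'*\rho''$ with at least $\lfloor k/2\rfloor$ overlapping factors in each part, and use $\|\rho\|_\infty\le\|\rho'\|_2\|\rho''\|_2$. $\square$

Now we can prove the growth obstruction.

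**Theorem 3.3.** *Suppose that $G$ has a finitely generated subgroup which is not of polynomial growth of degree at most four. Let $\{\mu_n\}$ be any asymptotically left invariant sequence of means, and let $\sum(1-\alpha_n)=\infty$. Then the iterates (3) for the action (6), with $x_1=\frac12$, satisfy*

$$\lim_{n\to\infty}\|x_n-T(s)x_n\|_1=\tfrac12\quad\text{for every }s\ne e. \tag{9}$$

*Proof.* Choose asymptotically left invariant finite means $\lambda_n$, and put

$$\nu_n(h)=\mu_n(h)+\Big(1-\sum_k\mu_n(k)\Big)\lambda_n(h). \tag{10}$$

These probability measures are asymptotically left invariant. By Lemma 3.1, it suffices to show that $\|\Gamma_N-\delta_e\|_2\to0$.

For a probability measure $\nu$ and distinct $s_1,\dots,s_r\in G$,

$$r\|\nu\|_\infty\le1+\sum_{i=1}^r\|\nu-\delta_{s_i}*\nu\|_1. \tag{11}$$

Hence $\|\nu_n\|_\infty\to0$.

Select each index $n<N$ independently with probability $1-\alpha_n$, and list the selected indices as $n_1>\dots>n_J$. Then
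$$\Gamma_N-\delta_e=\mathbb E\sum_{j=1}^J\rho_j,\qquad\rho_j=\nu_{n_1}*\dots*\nu_{n_j}.$$
Let $U$ generate the given subgroup, and take $\kappa=\frac12$. All but finitely many $\nu_n$ are overlapping. By (B) and Lemma 3.2, $\|\rho_j\|_\infty\le Bj^{-5/2}$. Since $\langle\rho_i,\rho_j\rangle\le\|\rho_j\|_\infty$, Jensen's inequality gives
$$\|\Gamma_N-\delta_e\|_2^2\le\mathbb E\sum_{j=1}^J2j\min\{\|\nu_{n_1}\|_\infty,\ Bj^{-5/2}\}.$$
As $\sum(1-\alpha_n)=\infty$, we have $n_1\to\infty$ in probability when $N\to\infty$. The right side therefore tends to zero by dominated convergence. $\square$

Nothing is gained by taking $\sum(1-\alpha_n)<\infty$. In that case $x_n$ converges strongly to a point with integral $\frac12$, which is not a common fixed point because the shift is ergodic.

For means on nonnegative powers, the obstruction appears one dimension earlier.

**Theorem 3.4.** *Let $G=\mathbb Z^d$ with $d\ge4$. Let $\{\mu_n\}$ be any asymptotically invariant sequence of means on $\mathbb N^d$, and let $\sum(1-\alpha_n)=\infty$. Then (9) holds for the action (6) and $x_1=\frac12$.*

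*Proof.* We regard the $\mu_n$ as means on $G$; they are asymptotically invariant under all of $G$. Since $\mu_n(0)\to0$ and $T(0)=I$, we may absorb the mass at 0 into $\alpha_n$ without affecting the hypotheses. Define $\nu_n$ by (10), with $\lambda_n$ uniform on $\{1,\dots,n\}^d$. Then $\nu_n$ is supported in $\{\chi\ge1\}$, where $\chi$ is the sum of the coordinates.

Choose independent levels $t_n$, each distributed as $\chi$ under $\nu_n$. Let $\tilde\nu_n$ be $\nu_n$ conditioned on $\{\chi=t_n\}$. Select $n_1>\dots>n_J$ as before, independently of the levels, and put $\tilde\rho_j=\tilde\nu_{n_1}*\dots*\tilde\nu_{n_j}$. Then $\Gamma_N-\delta_0=\mathbb E\sum_j\tilde\rho_j$. The $\tilde\rho_j$ are supported on distinct levels of $\chi$, so

$$\|\Gamma_N-\delta_0\|_2^2\le\mathbb E\sum_{j=1}^J\|\tilde\rho_j\|_2^2. \tag{12}$$

For $s\in\ker\chi\cong\mathbb Z^{d-1}$, we have
$$\mathbb E\|\tilde\nu_n-\delta_s*\tilde\nu_n\|_1=\|\nu_n-\delta_s*\nu_n\|_1\to0.$$
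By (11), $\varepsilon_n=\mathbb E\|\tilde\nu_n\|_\infty\to0$. Let $U$ generate $\ker\chi$, and take $\kappa=\frac12$. For all but finitely many $n$, the measure $\tilde\nu_n$ is overlapping with probability at least $\frac12$.

Given the selected indices, the probability that $\tilde\rho_j$ has fewer than $j/4$ overlapping factors is thus at most $B\exp(-cj)$. By Lemma 3.2 with $D=3$, the conditional expectation of $\|\tilde\rho_j\|_2^2$ is at most $\min\{\varepsilon_{n_1},Bj^{-3/2}\}$. Hence (12) tends to zero, and Lemma 3.1 applies. $\square$

## 4. Asymptotic regularity theorems for a constant mean

In the rest of the paper, $G$ is finitely generated. For a finite mean $\mu$, put
$$Pf(g)=\sum_h\mu(h)f(gh),\qquad Qf(g)=\sum_h\mu(h)f(h^{-1}g).$$
If $f$ is symmetric, that is, $f(g^{-1})=f(g)$, then $Qf(g)=Pf(g^{-1})$.

Given a representation and $x\in C$, let $\ell_x(g)=\|ex-gx\|$. By (5), $\|hx-gx\|=\ell_x(h^{-1}g)$. In particular, $\ell_x$ is symmetric. If $\|x-T_\mu x\|\le\eta$, then

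$$\ell_x(g)\le\|x-gx\|\le\eta+Q\ell_x(g),\qquad\text{and so}\qquad\ell_x\le\eta+\min\{P\ell_x,Q\ell_x\}. \tag{13}$$

Let $\beta(\mu,r,\eta)$ be the supremum of $f(g)$ over all $|g|\le r$ and all $f:G\to[0,1]$ such that

$$f(e)=0,\qquad f\le\eta+\min\{Pf,Qf\}. \tag{14}$$

By compactness of $[0,1]^G$, we have $\beta(\mu,r,\eta)\downarrow\beta(\mu,r,0)$ as $\eta\downarrow0$. A bounded nonnegative solution of (14) with $\eta=0$ will be called an *escape function*.

**Lemma 4.1.** *For a finite mean $\mu$, the following are equivalent:*

(i) *$\mu$ is universal;*

(ii) *$F(T_\mu)=F(\mathcal S)$ for every representation on a bounded closed convex set with $F(\mathcal S)\ne\emptyset$;*

(iii) *the only escape function is zero.*

*Proof.* Assume (iii). Then $\beta(\mu,r,0)=0$ for all $r$. By (A), $\|x_n-T_\mu x_n\|\to0$, and (13) gives (i). To obtain (ii) from (i), start the iteration at a fixed point of $T_\mu$.

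Now let $f\le1$ be a nonzero escape function. Define
$$V_0=1_{G\setminus\{e\}},\qquad V_{k+1}=\min\{V_k,PV_k,QV_k\}.$$
These functions are symmetric and dominate $f$. Their limit $\ell$ is a nonzero symmetric escape function.

We claim that $\ell(ab)\le V_k(a)+V_l(b)$ for all $a,b\in G$. This is clear if $k=0$ or $l=0$, and we use induction on $k+l$. There is nothing to prove if $V_k(a)=V_{k-1}(a)$ or $V_l(b)=V_{l-1}(b)$. If $V_k(a)=QV_{k-1}(a)$, then
$$\ell(ab)\le\sum_h\mu(h)\ell(h^{-1}ab)\le QV_{k-1}(a)+V_l(b).$$
The case $V_l(b)=PV_{l-1}(b)$ is treated in the same way. In the remaining case,
$$V_k(a)+V_l(b)=\sum_h\mu(h)\big(V_{k-1}(ah)+V_{l-1}(h^{-1}b)\big)\ge\ell(ab).$$
This proves the claim, so $\ell(g^{-1}k)$ is a left invariant pseudometric on $G$.

Let $Y$ be the space given by (E) for the associated metric space, regarded as a subset of $C=[0,1]^G\subset\ell^\infty(G)$. It contains $\ell$ and is invariant under the translations $y\mapsto\delta_g*y$. Put $x=Q\ell\in C$. Since $x\ge\ell$, every $y\in Y$ satisfies
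$$\|\ell-y\|_\infty=y(e)=\sup_k(\ell(k)-y(k))\le\|x-y\|_\infty.$$
Hence there is a nonexpansive retraction $R:C\to Y$ with $Rx=\ell$.

The mappings $T(g)z=\delta_g*Rz$ form a representation, and $F(\mathcal S)\ne\emptyset$ by (E). We have $T_\mu x=Q\ell=x$, whereas $\|T(e)x-T(g)x\|=\ell(g)$ is not identically zero. Thus (ii) fails. $\square$

The next lemma compares $P$ and $Q$ with differential operators.

**Lemma 4.2.** *Let $G$ be virtually $\mathbb Z^d$, $d\ge1$, and let the support of a finite mean $\mu$ generate $G$ as a group. There are an orthogonal representation $\theta$ of $G$ on $\mathbb R^d$, a proper map $b:G\to\mathbb R^d$ with $b(e)=0$, and a $\theta$-invariant vector $m$ with the following properties.*

(i) *$m=0$ if and only if $\mu$ is centered.*

(ii) *For every smooth, even, $\theta$-invariant $\Phi:\mathbb R^d\to\mathbb R$ there is $\varphi:G\to\mathbb R$ such that, with $v=b(g)$,*
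$$\varphi(g)=\Phi(v)+O(\|D^2\Phi(v)\|),$$
$$(P\varphi-\varphi)(g)=\langle\nabla\Phi(v),m\rangle+\tfrac12\Delta\Phi(v)+O(\Phi_3(v)),$$
$$(Q\varphi-\varphi)(g)=-\langle\nabla\Phi(v),m\rangle+\tfrac12\Delta\Phi(v)+O(\Phi_3(v)).$$
*Here $\Phi_3(v)=\sup_{|u-v|\le B}\|D^3\Phi(u)\|$, and the constants do not depend on $\Phi$.*

*Proof.* The group $G$ acts on $\mathbb R^d$ by affine maps $v\mapsto\theta(g)v+b(g)$, where $\theta(G)$ is finite and a normal subgroup $\mathbb Z^d$ of finite index acts by lattice translations. Thus $b$ is proper and $b(gh)=b(g)+\theta(g)b(h)$.

In a finite-dimensional orthogonal representation, a vector fixed by the $\mu$-average is fixed by $G$, by strict convexity. Therefore the range of the $\mu$-average minus the identity is the orthogonal complement of the invariant vectors. We use this observation twice.

First, moving the origin to $p$ changes $m=\sum_h\mu(h)b(h)$ by $\sum_h\mu(h)\theta(h)p-p$. So we may assume that $m$ is invariant. Put $\Sigma=\sum_h\mu(h)b(h)b(h)^{\mathsf T}$. The average of $\theta\Sigma\theta^{\mathsf T}$ over $\theta\in\theta(G)$ is positive definite, because $b(G)$ spans $\mathbb R^d$. Choose coordinates in which this average is $I$. Then $\theta$ is orthogonal. The real homomorphisms of $G$ are the functions $\langle b(\cdot),p\rangle$ with $p$ invariant, which proves (i).

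Second, there is a symmetric matrix $K$ with
$$\sum_h\mu(h)\theta(h)K\theta(h)^{\mathsf T}-K=I-\Sigma.$$
Define
$$\varphi(g)=\Phi(b(g))+\tfrac12\operatorname{tr}\Big(D^2\Phi(b(g))\big(K+\theta(g)K\theta(g)^{\mathsf T}\big)\Big).$$
Taylor's formula gives the expansion of $P\varphi-\varphi$, since its second order terms add up to
$$\tfrac12\operatorname{tr}\big(D^2\Phi(v)\,\theta(g)(\Sigma+I-\Sigma)\theta(g)^{\mathsf T}\big)=\tfrac12\Delta\Phi(v).$$
As $b(g^{-1})=-\theta(g)^{\mathsf T}b(g)$, the function $\varphi$ is symmetric. The expansion of $Q\varphi-\varphi$ follows. $\square$

**Theorem 4.3.** *Let $\mu$ be a finite mean whose support generates $G$ as a semigroup. Then $\mu$ is universal if and only if*

(a) *$G$ is virtually $\mathbb Z^d$ with $d\le2$, or*

(b) *$G$ is virtually $\mathbb Z^3$ and $\mu$ is not centered.*

*For the sufficiency it is enough that the support generate $G$ as a group.*

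*Proof. Sufficiency.* Let $f$ be an escape function. We first show that $f$ attains its supremum, which is trivial if $G$ is finite.

Otherwise use Lemma 4.2. Write $v=(v',w)$, where $w$ is the coordinate along $m$ and $v'\perp m$. If $m=0$, put $v'=v$ and $w=0$. In both cases $v'$ ranges over a space of dimension at most two. Put $\rho^4=|v'|^4+w^4$ and $L=\log\rho$. Direct differentiation gives
$$|\langle\nabla L,m\rangle|=|m||w|^3\rho^{-4},\qquad\Delta L\le7w^2\rho^{-4},\qquad|\nabla L|\ge c\rho^{-1}.$$
Let $\Phi$ be a smooth function of $\rho^4$ which equals $\log L$ for large $\rho$. Then $\varphi\to\infty$, and
$$L\cdot\big(\min\{P\varphi,Q\varphi\}-\varphi\big)\le\frac{\frac72w^2-|m||w|^3}{\rho^4}-\frac{c}{L\rho^2}+O(\rho^{-3}).$$
The first numerator is bounded above. So the right side is negative outside a finite set $X\subset G$.

For $\varepsilon>0$, the function $f-\varepsilon\varphi$ attains its maximum. It must do so in $X$, since elsewhere either $P$ or $Q$ strictly increases it. Letting $\varepsilon\to0$, we find $g_0\in X$ with $f(g_0)=\sup f$.

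Let $S$ be the monoid generated by the support of $\mu$. By (14), $f(a^{-1}g_0a')=\sup f$ for all $a,a'\in S$. Any two sets $aS$ and $a'S$ meet, since otherwise $a,a'$ would generate a free semigroup, contrary to polynomial growth. Hence $SS^{-1}$ is a group and equals $G$. Writing $g_0=aa'^{-1}$, we obtain $\sup f=f(e)=0$. By Lemma 4.1, $\mu$ is universal.

*Necessity.* Put $\nu=\frac12(\delta_e+\mu)$ and
$$\Gamma=\sum_{n\ge0}\mu^{*n}=\tfrac12\sum_{n\ge0}\nu^{*n}.$$
The measure $\nu$ is overlapping for $U=\operatorname{supp}\mu$ and some $\kappa$. By (B), three cases remain.

*Case 1: the balls have at least $cr^5$ elements, or the degree is four and $\mu$ is not centered.* We show that $\Gamma\in\ell^2(G)$. Let $k\le n$. In the first situation, Lemma 3.2 gives $\langle\nu^{*k},\nu^{*n}\rangle\le Bn^{-5/2}$, which suffices. In the second it gives the bound $Bn^{-2}$, which we use when $n-k\le n^{2/3}$. When $n-k>n^{2/3}$, apply Hoeffding's inequality to a homomorphism with nonzero mean along two independent walks. This gives the bound $B\exp(-cn^{1/3})$. So the double sum converges again.

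In Lemma 3.1 with $\nu_n=\mu$, induction gives $\Gamma_N\le\Gamma$. Since $\Gamma\in\ell^2(G)$, some $s$ satisfies $\langle\Gamma,\delta_s*\Gamma\rangle\le\frac18$. Then $\|x_N-T(s)x_N\|_1\ge\frac14$ for all $N$.

*Case 2: the degree is three and $\mu$ is centered.* Apply Lemma 4.2 to $\Phi(v)=(t^2+|v|^2)^{-1/4}$. Uniformly in $t\ge1$,
$$\Delta\Phi\le-\tfrac14(t^2+|v|^2)^{-5/4},\qquad\Phi_3=O\big((t^2+|v|^2)^{-7/4}\big).$$
For large $t$ we therefore have $P\varphi\le\varphi$, $Q\varphi\le\varphi$ and $\varphi(e)>0$. Also $\varphi\to0$ at infinity. Thus $(\varphi(e)-\varphi)^+$ is a nonzero escape function.

*Case 3: the degree is four and $\mu$ is centered.* Some power $\nu^{*k}$ and its reflection satisfy the hypotheses of (D). We have
$$2\Gamma=\Big(\sum_{n\ge0}\nu^{*kn}\Big)*\sum_{i<k}\nu^{*i}.$$
Summing the estimates in (D), we obtain

$$c\langle y\rangle^{-2}\le\Gamma(y)\le B\langle y\rangle^{-2},\qquad|\Gamma(y)-\Gamma(g^{-1}y)|\le B_g\langle y\rangle^{-3}. \tag{15}$$

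Hence $\psi(g)=\frac12\|\Gamma-\delta_g*\Gamma\|_2^2$ is finite and symmetric, and $\psi(e)=0$. The series $\sum_y(\Gamma(y)^2-\Gamma(g^{-1}y)^2)$ converges absolutely and telescopes to zero along the orbits of $g$. So
$$\psi(g)=\sum_y\Gamma(y)\big(\Gamma(y)-\Gamma(g^{-1}y)\big),$$
and consequently
$$\psi(gh)-\psi(g)=\sum_y\Gamma(gy)\big(\Gamma(y)-\Gamma(h^{-1}y)\big).$$
Since $\Gamma-\mu*\Gamma=\delta_e$, this gives $P\psi-\psi=\Gamma$. For $h\in\operatorname{supp}\mu$, it also gives
$$|\psi(gh)-\psi(g)|\le B\sum_y\langle gy\rangle^{-2}\langle y\rangle^{-3}\le B\langle g\rangle^{-1}.$$
For the last inequality, sum separately over $|y|\le|g|/2$, over $|gy|\le|g|/2$, and over the remaining $y$.

Let $u=\exp(-t\psi)$. For small $t>0$, (15) yields
$$Pu(g)\le u(g)\big(1-t\Gamma(g)+Bt^2\langle g\rangle^{-2}\big)\le u(g).$$
By symmetry $Qu\le u$. Thus $1-u$ is a nonzero escape function. $\square$

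The counterexample in Case 1 is an isometric action. Those in Cases 2 and 3 come from Lemma 4.1, where $T(e)$ is a proper retraction. We do not know whether they can be replaced by isometric actions.

Since symmetric means are centered, we have the following analogue of Pólya's recurrence theorem.

**Corollary 4.4.** *Let $\mu$ be a symmetric finite mean whose support generates $G$. Then $F(T_\mu)=F(\mathcal S)$ for all representations of $G$ on bounded closed convex sets if and only if $G$ is finite, virtually $\mathbb Z$ or virtually $\mathbb Z^2$.*

## 5. Asymptotic regularity theorems for asymptotically invariant means

We now let the means vary. The following lemma controls the passage from one mean to the next.

**Lemma 5.1.** *Let $\lambda_j$ be a finite mean supported in the ball of radius $r_j\ge j$, and let $0<\eta_j\to0$. Put $M_j=\lceil j\eta_j^{-2}\rceil$ and $q_j=r_j+2M_{j+1}r_{j+1}$. Suppose that*
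$$\beta(\lambda_j,2r_j,\eta_j)\to0\qquad\text{and}\qquad\beta(\lambda_j,q_j,0)\to0.$$
*Then the sequence obtained by repeating each $\lambda_j$ sufficiently many times is universal.*

*Proof.* Choose $0<\eta_j'\le\eta_j$ with $\varepsilon_j=\beta(\lambda_j,q_j,\eta_j')\to0$. Let block $j$ consist of at least $j/\eta_j'^2$ copies of $\lambda_j$.

We may assume that $\operatorname{diam}C\le1$. Fix $s\in G$. Take $j$ so large that $|s|\le j$ and $\alpha_n(1-\alpha_n)\ge1/j$ from block $j$ onwards. Let $y$ be the iterate at the end of block $j$, and let $x$ be obtained from $y$ by $M$ steps of block $j+1$.

If $M\ge M_{j+1}$, then $\|x-T_{\lambda_{j+1}}x\|\le\eta_{j+1}$ by (A). So (13) gives
$$\|x-sx\|\le\eta_{j+1}+\beta(\lambda_{j+1},2r_{j+1},\eta_{j+1}).$$

Let $M<M_{j+1}$. By (A) and (13), $\ell_y(g)\le\varepsilon_j$ for $|g|\le q_j$, and $\|y-ey\|\le\eta_j'+\varepsilon_j$. Induction on $M$, using (5) and the convexity of the norm, shows that
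$$\|x-z\|\le\|y-ey\|+\max_{|k|\le Mr_{j+1}}\|ky-z\|\qquad(z\in T(e)C).$$
Apply this with $z=sx$. Then use $\|ky-sx\|\le\|x-s^{-1}ky\|$, and apply it with $z=s^{-1}ky$. We obtain
$$\|x-sx\|\le2\|y-ey\|+\max_{|g|\le q_j}\ell_y(g)\le2\eta_j'+3\varepsilon_j.$$
Both bounds tend to zero as $j\to\infty$. $\square$

**Theorem 5.2.** *Suppose that $G$ is virtually $\mathbb Z^d$ with $d\le2$, or that $G$ is virtually $\mathbb Z^3$ and has a nonzero homomorphism $\chi$ into $\mathbb R$. Then $G$ has a universal, asymptotically left invariant sequence of finite means.*

*Proof.* Take asymptotically left invariant finite means $\lambda_j$. In the second case, replace each centered $\lambda_j$ by $\lambda_j*\delta_a$, where $\chi(a)\ne0$. This preserves asymptotic left invariance. After discarding finitely many terms, every support meets its translates by the generators, and hence generates $G$.

By Theorem 4.3 and Lemma 4.1, $\beta(\lambda_j,r,0)=0$ for all $j$ and $r$. So Lemma 5.1 applies with sufficiently small $\eta_j$. $\square$

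For the Cesàro means of [3, Corollary 3.7] we obtain the following.

**Corollary 5.3.** *If $d\le3$, there are integers $k_n\to\infty$ with the following property. For any commuting surjective isometries $U_1,\dots,U_d$ of a bounded closed convex subset of a Banach space, and any $\{\alpha_n\}$ satisfying (2), the iterates*
$$x_{n+1}=\alpha_nx_n+\frac{1-\alpha_n}{k_n^d}\sum_{i_1,\dots,i_d=0}^{k_n-1}U_1^{i_1}\cdots U_d^{i_d}x_n$$
*satisfy $\|x_n-U_ix_n\|\to0$ for each $i$. If $d\ge4$, no asymptotically invariant sequence of means on $\mathbb N^d$ has this property, even for weakly compact sets in $L^1$ containing a common fixed point.*

*Proof.* For $k\ge2$, the uniform mean on $\{0,\dots,k-1\}^d$ is not centered and its support generates $\mathbb Z^d$. So the preceding proof gives the first assertion. The second is Theorem 3.4. $\square$

Finally, we show that Theorem 3.3 is sharp. Write the discrete Heisenberg group as
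$$\mathbb H=\{(v,z)\in\mathbb Z^2\times\mathbb Z:z\equiv v_1v_2\ (\mathrm{mod}\ 2)\},$$
$$(v,z)(v',z')=(v+v',\,z+z'+v\wedge v'),\qquad v\wedge v'=v_1v_2'-v_2v_1'.$$
It is generated by $((1,0),0)$ and $((0,1),0)$, and its growth has degree four. Let $\lambda_{R,A}$ be the uniform mean on
$$\{(v,z)\in\mathbb H:|v_1|,|v_2|\le R,\ 0\le z<2A\},$$
where $R,A$ are positive integers. This mean drifts along the center. The next lemma shows that a large drift makes all escape functions small on a very large ball.

**Lemma 5.4.** *For each $R$ there is $B_R$ such that, if $A\ge B_R$, $A\le J\le A^4$ and $r\ge1$, then*
$$\beta\big(\lambda_{R,A},r,\exp(-3J)\big)\le\frac{B_RA+\sqrt{\log2r}}{\sqrt J}.$$

*Proof.* All constants depend only on $R$, and $A$ is assumed large. Put
$$K=16R^2+12,\qquad w=z/A,\qquad\rho^8=|v|^8+K^4w^4,\qquad L=\log\rho,\qquad y=K|w|\rho^{-2}.$$
Then $0\le y\le1$. The function $\varphi=\sqrt{L^+}$ is symmetric on $\mathbb H$. We first prove that, for a suitable $\rho_0$,

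$$\min\{P\varphi,Q\varphi\}\le\varphi-c\rho^{-2}L^{-3/2}\qquad\text{if }\rho\ge\rho_0\text{ and }L\le A^4. \tag{16}$$

By symmetry, it suffices to estimate $P\varphi$ when $w\le0$. Right multiplication by a random element $(\xi,\zeta)$ with law $\lambda_{R,A}$ adds $\xi$ to $v$ and $\tau=(\zeta+v\wedge\xi)/A$ to $w$. Here
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^{\mathsf T}=\sigma^2I,\qquad\tfrac23\le\sigma^2\le R^2,\qquad\mathbb E\tau\ge\tfrac12,\qquad|\tau|\le B(1+\rho/A).$$
Differentiation gives
$$\partial_wL=-\tfrac K2y^3\rho^{-2},\qquad\Delta_vL\le8y^4\rho^{-2},$$
$$|\partial_w\nabla_vL|\le4Ky^3\rho^{-3},\qquad\partial_w^2L\le\tfrac32K^2y^2\rho^{-4}.$$
By homogeneity, a derivative of $L$ of order $i$ in $v$ and $k$ in $w$ is $O(\rho^{-i-2k})$. So the increment $Z$ of $L$ is $O(\rho^{-1})$, and its third order Taylor remainder is $O(\rho^{-3})$. As $K/4=4R^2+3$, we get
$$\rho^2\,\mathbb EZ\le-3y^3+BA^{-1}y^3+BA^{-2}y^2+B\rho^{-1}\le-y^3+BA^{-6}+B\rho^{-1}.$$

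If $y\le\frac12$, then $|\nabla_vL|\ge1/(2\rho)$ and
$$Z=\langle\nabla_vL,\xi\rangle+O(\rho^{-2}+A^{-1}\rho^{-1}).$$
Hence $\rho^2\mathbb EZ^2\ge c$ in this region, for large $\rho$ and $A$. For $|Z|\le L$ we have
$$\sqrt{L+Z}\le\sqrt L+\frac Z{2\sqrt L}-\frac{Z^2}{24L^{3/2}}.$$
Therefore
$$2\rho^2\sqrt L\,(P\varphi-\varphi)\le-y^3-\frac cL\,1_{\{y\le1/2\}}+BA^{-6}+B\rho^{-1}.$$
The first two terms together are at most $-c/L$. The last two are negligible in comparison when $L\le A^4$ and $A,\rho$ are large. This proves (16).

Let $f:\mathbb H\to[0,1]$ satisfy (14) with $\eta=\exp(-3J)$. Let $M$ be its maximum on the finite set $X=\{\rho\le\rho_0\}$. We claim that

$$f\le M+\varphi/\sqrt J. \tag{17}$$

This is clear on $X$ and on $\{L>J\}$. If it failed elsewhere, $f-\varphi/\sqrt J$ would attain its maximum at a point with $\rho>\rho_0$ and $L\le J$. At that point, (14) and (16) would give $\eta\ge cJ^{-2}\exp(-2J)$, which is false for large $J$.

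It remains to estimate $M$. Choose $g\in X$ with $f(g)=M$, and put $k=\lceil8\rho_0^2\rceil$. Let $W,W'$ be independent products of $k$ independent steps with law $\lambda_{R,A}$. Iterating (14), we obtain

$$M\le2k\eta+\mathbb Ef(W^{-1}gW'). \tag{18}$$

With probability at least $c$, the horizontal parts of the steps make the $v$-coordinate of $W^{-1}gW'$ vanish. Given such horizontal parts, the equation $W^{-1}gW'=e$ takes the form
$$\sum_{i=1}^k(t_i'-t_i)=q.$$
Here the $t_i,t_i'$ are independent and uniform on $\{0,\dots,A-1\}$, and $q$ is an integer with $|q|\le\rho_0^2A+B\le kA/4$.

Each difference $t_i'-t_i$ takes each integer value in $[-A/2,A/2]$ with probability at least $1/(2A)$. If the first $k-1$ differences lie within $A/(4k)$ of $q/k$, the value required of the last one lies in this interval. Hence $W^{-1}gW'=e$ with probability at least $c/A$.

In all cases $\rho(W^{-1}gW')\le B$. So (17) and (18) give
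$$M\le2k\eta+(1-c/A)\big(M+B/\sqrt J\big).$$
Thus $M\le BA/\sqrt J$. Finally, $|v|\le|g|$ and $|z|\le|g|^2$ for every $g=(v,z)$, so that $\rho(g)\le2|g|$ for $A\ge K$. The assertion now follows from (17). $\square$

**Theorem 5.5.** *The Heisenberg group has a universal, asymptotically left invariant sequence of finite means.*

*Proof.* Choose $R_j\to\infty$ so slowly that $R_j\le\sqrt j$ and, for large $j$, $B_{R_j}\le j^{1/4}$. Put $\lambda_j=\lambda_{R_j,j}$. For each of the two generators $s$,
$$\|\lambda_j-\delta_s*\lambda_j\|_1=O(1/R_j+R_j/j)\to0.$$
The support of $\lambda_j$ lies in the ball of radius $r_j=8j$. Take $\eta_j=\exp(-3j^3)$ in Lemma 5.1, so that $\log q_j=O(j^3)$. Lemma 5.4, first with $J=j^3$ and then with $J=j^4$, gives
$$\beta(\lambda_j,2r_j,\eta_j)=O(j^{-1/4}),\qquad\beta(\lambda_j,q_j,0)=O(j^{-1/2}).$$
Hence Lemma 5.1 applies. $\square$

Theorems 3.3 and 5.5 together give the sharp bound.

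**Corollary 5.6.** *A finitely generated group with a universal, asymptotically left invariant sequence of finite means has polynomial growth of degree at most four. The number four cannot be lowered.*

Our results leave the existence of such a sequence undecided for two classes of finitely generated groups: those of degree three with no nonzero real homomorphism, and those of degree four other than $\mathbb H$. In particular, we do not settle the case of $\mathbb Z^4$ when the means are not confined to $\mathbb N^4$.
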